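# Distributional Inverters for Every 2-Local Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how local a sampler must be before a distributional inverter is guaranteed to exist. If each output bit depends on two seed bits, finding *some* preimage is an instance of 2-SAT, but finding a *random* preimage is NP-hard in the worst case. We show that the sampler itself almost never produces a hard instance. One algorithm samples preimages exactly, in expected polynomial time, for every 2-local sampler and every product distribution on seeds. In particular, there are no distributionally one-way functions of locality two. Two unconditional applications follow.

- $\mathsf{AC}^0[p]$ is learnable with membership queries, in quasipolynomial time, over the output distribution of any given 2-local sampler.
- The entropy of a 2-local sampler, and the statistical distance between two of them, can be estimated in randomized polynomial time.

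Under standard assumptions, inversion becomes hard if an output may read three bits, two symbols from a four-letter alphabet, or two bits adaptively.

## 1 Introduction

A sampler that does very little to its seed ought to be reversible. The useful notion of reversal is that of Impagliazzo and Luby (1989): given $x=S(w)$, a *distributional inverter* returns a random seed among those that produce $x$. Binnendyk, Carmosino, Kolokolova, Ramyaa and Sabin (2022) showed that such an inverter carries a uniform-distribution learner over to the output distribution of $S$. They built inverters for product distributions, and so learned $\mathsf{AC}^0[p]$ over them. They left open which other distributions have inverters.

We look for an answer in terms of the complexity of the sampler alone. Call a sampler *$k$-local* if its seed bits are independent, with arbitrary biases, and each output bit depends on at most $k$ of them. Product distributions are the case $k=1$. At $k=3$ there are one-way functions, assuming that learning parity with noise (LPN) is hard (Applebaum, Ishai and Kushilevitz, 2009). *Is every 2-local sampler distributionally invertible?*

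Locality two is usually set aside because 2-SAT finds a preimage (Goldreich, 2000). That does not answer the question. The Impagliazzo–Luby reduction from random preimages to arbitrary preimages hashes the seed, which destroys locality. Moreover, random preimages can be hard to find. Put a fair bit on each vertex of a graph and output the AND along each edge. The preimages of the all-zero string are the independent sets, which cannot be sampled efficiently unless $\mathsf{NP}=\mathsf{RP}$ (Dyer, Frieze and Jerrum, 2002).

The answer is nevertheless yes, with no restriction on the wiring, fan-out, gates or biases.

**Theorem 1.** *There is a randomized algorithm that, given a 2-local sampler $(S,\pi)$ and any $x$ in the range of $S$, outputs a seed distributed exactly as $w\sim\pi$ conditioned on $S(w)=x$. When $x$ is drawn from the sampler, its expected running time is polynomial in the size of the sampler.*

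Stopping the algorithm early gives a distributional inverter with error $\delta$, in time polynomial in the size and $1/\delta$. This extends the $\mathsf{AC}^0[p]$ learning theorem of Binnendyk et al. from locality one to locality two.

**Theorem 2.** *For every prime $p$, there is a randomized quasipolynomial-time query learner for $\mathsf{AC}^0[p]$ over every 2-local ensemble.*

The inverter also lets us measure these distributions.

**Theorem 3.** *Given two 2-local samplers with the same output length, their Shannon entropies and their statistical distance can be estimated to additive error $\varepsilon$, with probability $2/3$, in time polynomial in their sizes and $1/\varepsilon$.*

Section 7 shows how little room there is to relax Theorem 1. In particular, the reduction to 2-SAT does not explain it. Samplers that read two bits *adaptively* also reduce to 2-SAT, yet inverting them distributionally is as hard as finding a planted clique.

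### 1.1 Our Approach

It is enough to *resample*: given one seed, produce an independent seed with the same output. We may also assume that every output is a clause on two literals. Two seeds with the same output disagree on a set of variables, and each connected component of that set can be flipped separately. So we would like a Markov chain that flips components. There can be exponentially many candidates, and we need to find the relevant ones at the right rates.

**(1) Weighing the components.** We explore a component in the order used by unit propagation. The exploration builds a reference assignment $\beta$, which serves two purposes. Overwriting the explored part of the component with $\beta$ preserves the output, so the probability of meeting that part is at most an explicit ratio of seed probabilities. Averaged over the seed, the same ratio is at most twice the probability of a run of a simple random process. Thus the ratios sum to $O(n)$ on average, where $n$ is the seed length.

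**(2) Walking through partial explorations.** We make partial explorations into extra states of a random walk, weighted by these ratios. The first property gives rapid mixing, measured in visits to actual seeds, for *every* output. The second shows that the walk spends $O(n)$ steps between such visits for an *average* output.

### 1.2 Related Work

**Local cryptography.** Applebaum, Ishai and Kushilevitz (2006, 2009, 2018) study the least locality at which one-way functions exist, with constructions at localities four and three. Goldreich's observation supplies the lower bound. We know of no earlier treatment of distributional one-wayness at locality two. Dvir, Gutfreund, Rothblum and Vadhan (2011) show that entropy estimation for cubic maps over $\mathbb F_2$ is complete for a logspace version of statistical zero knowledge, in contrast with Theorem 3.

**Learning beyond product distributions.** Composing the target with a sampler goes back to Furst, Jackson and Smith (1991). Goldberg and Kabanets (2023) learn over general samplable distributions, assuming that problems about Kolmogorov complexity are easy on average. Blanc, Lange, Strassle and Tan (2025) lift learners to mixtures of their base distributions. Chandrasekaran, Gaitonde, Moitra and Vasilyan (2026) and Feng, Yang, Yu and Zhang (2026) learn $\mathsf{AC}^0$ under graphical models satisfying high-temperature or local-sampling conditions. These results do not provide inverters for arbitrary 2-local maps.

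**Sampling techniques.** Worst-case sampling of weighted independent sets in bounded-degree graphs is easy below the uniqueness threshold and hard just above it (Weitz, 2006; Sly, 2010). Theorem 1 has no such threshold. Its proof borrows several ideas:

- Inverting one output bit at a time from random collisions appears in Haitner, Holenstein, Reingold, Vadhan and Wee (2020).
- Exchanging disagreement components is used by Jerrum and Sinclair (1989) and van den Berg (1993).
- Walking on a weighted search tree is due to Sinclair and Jerrum (1989).
- The exploration order follows the 2-SAT algorithm of Even, Itai and Shamir (1976).
- Removing a tiny sampling error by a rarely executed exhaustive computation is a standard device.

The new ingredient is the weighted exploration of Section 4, with its two bounds.

## 2 Preliminaries

For a string $w$ and a set $D$ of coordinates, $w\oplus D$ is $w$ with those coordinates flipped.

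### 2.1 Sampling & Inversion

A *sampler* is a pair $(S,\pi)$, where $S:\{0,1\}^n\to\{0,1\}^m$ and $\pi=\pi_1\times\dots\times\pi_n$. The biases are specified by positive integers $k_u(0),k_u(1)$ in binary, with $\pi_u(a)=k_u(a)/(k_u(0)+k_u(1))$. In a *2-local* sampler, each output is given by a truth table on at most two named seed bits.

The *size* $N$ is $n+m$ plus the total length of the integers $k_u(a)$. Every seed has probability at least $2^{-N}$. We write $\mu$ for the law of $S(w)$, and $\pi_x$ for $\pi$ conditioned on $S(w)=x$. All algorithms receive the sampler as input.

**Definition (Distributional Inverter).** An algorithm $I$ inverts $(S,\pi)$ with error $\delta$ if, for $w\sim\pi$, the pairs $(w,S(w))$ and $(I(S(w)),S(w))$ are within statistical distance $\delta$. It is *exact* if $I(x)\sim\pi_x$ for every $x$ in the range.

By Markov's inequality, an exact inverter with expected time $\tau$ on $x\sim\mu$ has error at most $\delta$ when stopped after $\tau/\delta$ steps.

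**Definition (Resampler).** A resampler takes any seed $w$ and returns a seed with law exactly $\pi_{S(w)}$. Its *cost* is its expected running time on $w\sim\pi$.

### 2.2 Learning Model

We use the model of Binnendyk et al. A *2-local ensemble* is a sequence of distributions $\mu_m$ on $\{0,1\}^m$ with 2-local samplers of size $\mathrm{poly}(m)$. The learner receives the sampler and may query the target $f$ anywhere. For inverse-polynomial $\varepsilon$ and $\delta$, it must output, with probability $1-\delta$, a possibly randomized circuit $h$ with $\Pr_{x\sim\mu_m}[h(x)\ne f(x)]\le\varepsilon$.

The class $\mathsf{AC}^0[p]$ consists of polynomial-size, constant-depth circuits with NOT gates and unbounded fan-in AND, OR and $\mathrm{MOD}_p$ gates.

### 2.3 Random Walks

Consider a finite connected graph with vertex set $V$ and positive edge weights $c(e)$. Let $d(a)$ be the total weight at vertex $a$, counting a loop once, and extend $d$ additively to sets. The random walk $P$ chooses an incident edge in proportion to its weight.

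For $\Omega\subseteq V$, the *induced chain* $K$ moves from a vertex of $\Omega$ to the next vertex of $\Omega$ that the walk visits. We use three standard facts (see Aldous and Fill, 2002).

**(W1)** $K$ is reversible with stationary law $\nu(a)=d(a)/d(\Omega)$. Started from $\nu$, one step of $K$ takes $d(V)/d(\Omega)$ steps of the walk in expectation. This is Kac's formula.

**(W2)** Extend $g:\Omega\to\mathbb R$ to $V$ by letting $g(a)$ be the expected value of $g$ where the walk from $a$ first hits $\Omega$. Then
$$\sum_{e=ab}c(e)\,(g(a)-g(b))^2=d(\Omega)\,\langle g,g-Kg\rangle_\nu .$$
Indeed, the left side equals $\sum_a d(a)g(a)(g(a)-Pg(a))$. We have $Pg=g$ off $\Omega$ and $Pg=Kg$ on $\Omega$.

**(W3)** Suppose $K(a,a)\ge1/2$ for all $a$, and $\mathrm{Var}_\nu(g)\le L\langle g,g-Kg\rangle_\nu$ for all $g$. Then $|K^T(a,b)/\nu(b)-1|\le e^{-T/L}/\min\nu$ for all $a,b\in\Omega$.

## 3 Inverting Reduces to Resampling Clauses

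**Lemma 4 (Inversion Reduces to Resampling).** *If 2-local samplers have a resampler of polynomial cost, then they have an exact inverter with polynomial expected time.*

*Proof.* Let $S_t$ consist of the first $t$ outputs of $S$. It is also 2-local. On input $x$, draw $w\sim\pi$. For $t=0,\dots,m-1$, apply the resampler for $S_t$ to $w$ repeatedly, until $S(w)_{t+1}=x_{t+1}$. Return $w$.

Suppose stage $t$ begins with $w$ distributed as $\pi$ conditioned on $S_t(w)=x_{\le t}$. The successive seeds in this stage are then independent with that law. So the first successful one has the law required for stage $t+1$. By induction, the inverter is exact.

Let $a(x_{\le t})$ be the expected time to test and resample a seed with this law, and let $\theta=\mu(x_{t+1}\mid x_{\le t})$. The stage takes expected time at most $a(x_{\le t})/\theta$. Given $x_{\le t}$, each possible value of $x_{t+1}$ contributes $\theta\cdot(1/\theta)=1$ to the mean of $1/\theta$. Averaged over $x\sim\mu$, the stage therefore takes time at most $2\,\mathbb E[a(x_{\le t})]$. Up to the time for the test, $\mathbb E[a(x_{\le t})]$ is the cost of the resampler for $S_t$. ∎

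A *clause sampler* is one in which every output is the OR of two literals on distinct variables.

**Lemma 5 (Removing Affine Outputs).** *If clause samplers have a resampler of polynomial cost, then so do all 2-local samplers.*

*Proof.* A function of two bits is affine over $\mathbb F_2$, a clause, or a negated clause. While some output is affine, read its value on the given seed and delete it. If that output was not constant, its value gives an equation $w_u=b$ or $w_v=w_u\oplus b$. Use the equation to eliminate $u$ or $v$, respectively. In the second case, also replace $k_u(a)$ by $k_u(a)k_v(a\oplus b)$.

Each step leaves a 2-local sampler of no larger size. Conditioned on the values read so far, the surviving variables have exactly its product distribution, and they determine the eliminated variables.

At the end, after negating some outputs, we have a clause sampler. Resample its seed, if any variables remain, and restore the eliminated variables. The result has the required law. The expected time is polynomial conditioned on each possible sequence of values read. ∎

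## 4 Disagreements Have Small Total Weight

Fix a clause sampler with $n\ge1$ variables. Two variables are *adjacent* if they share a clause. A variable is *exposed* by $w$ if it occurs in a clause that $w$ violates. For two seeds $w,w'$, let $\Delta=\{u:w_u\neq w'_u\}$.

**Lemma 6 (Clauses at a Disagreement).** *Suppose $S(w)=S(w')$, and let $C$ be a clause on variables $t,u$ with $t\in\Delta$.*

1. *Both seeds satisfy $C$. In particular, no variable of $\Delta$ is exposed.*
2. *If $u\notin\Delta$, then the literal of $u$ in $C$ is true under both seeds.*
3. *If $u\in\Delta$, then exactly one literal of $C$ is true under $w$.*

*Proof.* The literal of $t$ is true under one seed. So $C$ holds under that seed, and hence under both. Under the other seed the literal of $t$ is false, so the literal of $u$ is true. This gives parts 2 and 3. ∎

### 4.1 Exploring a Component

The *exploration from $v$* maintains a set $E$ of examined variables, a set $D\subseteq E$ of accepted variables, and an assignment $\beta\in\{0,1\}^E$. Both sets start empty. To *examine* a variable is to add it to $E$ and receive a verdict, accept or reject.

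A clause is *open* if it has one variable in $D$ and the other outside $E$. An open clause is *urgent* if the literal of its variable in $D$ is false under $\beta$.

> Set $\beta_v=1$ and examine $v$. While some clause is open, take the first urgent clause, or the first open clause if none is urgent. Let $u$ be its unexamined variable, and call this clause the *entry clause* of $u$. Set $\beta_u$ to make the literal of $u$ true, and examine $u$.

The verdicts determine the whole run. A *checkpoint* is a sequence of verdicts, possibly empty, after which no clause is urgent. It is *final* if the exploration has stopped. A *phase* is the part of a run between consecutive checkpoints. The checkpoints form a tree of depth at most $n$, rooted at the empty sequence, whose edges are phases.

No clause is urgent when a phase begins. This has the following consequence.

$(*)$ *Every variable of a phase except the first has an urgent entry clause, whose other variable was accepted in the same phase.*

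For a checkpoint $\sigma$ with data $(E,D,\beta)$, define its *weight* at the seed $w$ by
$$r(w,\sigma)=\prod_{u\in D}\frac{\pi_u(1-w_u)}{\pi_u(\beta_u)} .$$

We now select a subtree $\mathcal T_v(w)$ of checkpoints for each seed $w$. It contains the root. Let $\sigma\in\mathcal T_v(w)$ be non-final. Let $u_0$ be the next variable to be examined and $b$ the value that $\beta$ will give it. Both are determined by $\sigma$.

Call $u_0$ *eligible* if $w$ does not expose it, and either $u_0=v$ or its entry clause has exactly one true literal under $w$. The children of $\sigma$ in $\mathcal T_v(w)$ are as follows.

**Forced case: $w_{u_0}\ne b$.** If $u_0$ is eligible, there is one child. It is obtained by running the phase with the rule "accept $u$ if and only if $w_u\ne\beta_u$." Otherwise there is no child.

**Optional case: $w_{u_0}=b$.** One child is obtained by rejecting $u_0$, which ends the phase. If $u_0$ is eligible, there are more children. Form a directed graph on the unexposed variables outside $E$, with an arc $t\to u$ whenever some clause on $t,u$ has its $t$-literal false under $w$. Let $B$ be the breadth-first tree from $u_0$, with ties broken by index. Call $A$ a *rooted subtree* of $B$ if it contains $u_0$ and is closed under taking parents. Each such $A$ gives a child, obtained by running the phase with the rule "accept $u$ if and only if $u\in A$."

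**Lemma 7 (Shape of the Tree).** *Every $\sigma\in\mathcal T_v(w)$ has the following properties.*

1. *$w_u=\beta_u$ for all $u\in E\setminus D$.*
2. *For all $u\in D\setminus\{v\}$, the entry clause of $u$ has exactly one true literal under $w$.*

*A forced child or a rejecting child has the same weight as its parent. The phase given by a rooted subtree $A$ accepts exactly $A$, and multiplies the weight by $\prod_{u\in A}\rho_u$, where $\rho_u=\pi_u(1-w_u)/\pi_u(w_u)$.*

*Proof.* We check one phase at a time. If $u_0$ is accepted, eligibility gives property 2 for it. For a later variable $u$, let $t$ be the other variable of its entry clause, as in $(*)$.

In the forced case, property 1 is the acceptance rule. If $u$ is accepted, then $w_t\neq\beta_t$ and $w_u\ne\beta_u$. So under $w$ the literal of $t$ is true and the literal of $u$ is false. Each new factor in the weight equals $1$.

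In the optional case, we show by induction that $\beta$ agrees with $w$ on every variable examined in the phase. This holds for $u_0$. If $\beta_t=w_t$, the literal of $t$ is false under $w$. Since $t$ is unexposed, the literal of $u$ is true under $w$, and so $\beta_u=w_u$. This proves both properties, and shows that each accepted $u$ contributes the factor $\rho_u$.

Finally, suppose $t\in A$ is accepted and $u\in A$ is its child in $B$. The clause giving the arc $t\to u$ is urgent for as long as $u$ is unexamined. So $u$ is examined in this phase, and is accepted. Hence all of $A$ is accepted. ∎

### 4.2 Two Bounds on the Weights

The first bound uses the randomness of the seed.

**Lemma 8 (The Weights Are Small on Average).** *For every $v$,*
$$\mathbb E_{w\sim\pi}\sum_{\sigma\in\mathcal T_v(w)}r(w,\sigma)\le 2n+1 .$$

*Proof.* The root contributes $1$. Fix any other checkpoint $\sigma$, with data $(E,D,\beta)$, and put
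$$q(\sigma)=\prod_{u\in E\setminus D}\pi_u(\beta_u)\prod_{u\in D}\pi_u(1-\beta_u).$$

Suppose $\sigma\in\mathcal T_v(w)$. Property 1 of Lemma 7 fixes $w$ on $E\setminus D$. If $D$ is nonempty, the entry clauses of $D\setminus\{v\}$ form a spanning tree of $D$, so property 2 determines $w$ on $D$ from $w_v$. There are thus at most two possibilities for $w$ on $E$. For each of them, its probability times $r(w,\sigma)$ equals
$$\prod_{u\in E\setminus D}\pi_u(\beta_u)\prod_{u\in D}\frac{\pi_u(w_u)\pi_u(1-w_u)}{\pi_u(\beta_u)}=q(\sigma).$$
So $\sigma$ contributes at most $2q(\sigma)$ to the expectation.

Now run the exploration with random verdicts, rejecting each $u$ with probability $\pi_u(\beta_u)$. This run passes through $\sigma$ with probability exactly $q(\sigma)$. Every run passes through at most $n$ nonempty checkpoints, so $\sum_\sigma q(\sigma)\le n$. ∎

The second bound holds for every output $x$. Given $w,w'\in S^{-1}(x)$ and $v\in\Delta$, the *$\Delta$-run from $v$* is the exploration that accepts a variable exactly when it lies in $\Delta$. Its final accepted set is the connected component of $v$ in $\Delta$, which we denote by $D_v$. For $v\notin\Delta$, put $D_v=\emptyset$.

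**Lemma 9 (The Weights Dominate Disagreements).** *Fix $w\in S^{-1}(x)$ and $v$.*

1. *For every $w'\in S^{-1}(x)$ with $v\in\Delta$, all checkpoints of the $\Delta$-run lie in $\mathcal T_v(w)$.*
2. *For every checkpoint $\sigma$,*
$$\Pr_{w'\sim\pi_x}[\,v\in\Delta\text{ and the $\Delta$-run passes through }\sigma\,]\le r(w,\sigma).$$

*Proof.* We first establish a property of the reference assignment.

$(**)$ *If a phase of the $\Delta$-run accepts its first variable $u_0$, then one of $w,w'$ agrees with $\beta$ on all variables examined in that phase.*

Since $u_0\in\Delta$, exactly one $y\in\{w,w'\}$ has $y_{u_0}=\beta_{u_0}$. Take a later variable $u$, with $t$ as in $(*)$. By induction $y_t=\beta_t$, so the literal of $t$ in the entry clause is false under $y$. By Lemma 6, $y$ satisfies that clause. Hence $y_u=\beta_u$, which proves $(**)$.

*Part 1.* Consider a phase of the run that starts at a checkpoint of $\mathcal T_v(w)$. If $u_0\notin\Delta$, then $u_0\ne v$, and Lemma 6(2) applied to its entry clause gives $w_{u_0}=\beta_{u_0}$. The run moves to the rejecting child.

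Suppose instead that $u_0\in\Delta$. Then $u_0$ is eligible, by parts 1 and 3 of Lemma 6. If the seed in $(**)$ is $w'$, we are in the forced case. The run accepts $u$ exactly when $w_u\neq w'_u=\beta_u$, so it moves to the forced child.

If the seed in $(**)$ is $w$, we are in the optional case. Let $A$ be the set accepted in this phase. We must show that $A$ is a rooted subtree of $B$. Its members are unexposed, and their entry clauses provide directed paths from $u_0$ to all of them. So they are vertices of $B$.

Take $u\in A$, and let $u_0\to u_1\to\dots\to u_j=u$ be its path in $B$. By Lemma 6(2), if the head of an arc lies in $\Delta$, then so does its tail. Hence every $u_i$ lies in $\Delta$. Once $u_{i-1}$ is accepted in this phase, the clause giving the arc $u_{i-1}\to u_i$ is urgent for as long as $u_i$ is unexamined. So every $u_i$ is examined in this phase and belongs to $A$.

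*Part 2.* Let $\sigma$ have data $(E,D,\beta)$. For $w'$ in the stated event, let $w''$ be $w'$ overwritten by $\beta$ on $D$. We claim that $S(w'')=x$.

Clauses that avoid $D$ keep their values. A clause $C$ that meets $D$ is satisfied by $w'$, so we must show that $w''$ satisfies it too. Let $t$ be its earliest accepted variable and $u$ its other variable. There are three cases.

- If $u\notin\Delta$, then $w''_u=w'_u$, and this value satisfies $C$ by Lemma 6(2).
- If $u$ is still unexamined at the end of the phase of $t$, then $C$ is open but not urgent at that checkpoint. So $\beta_t$ satisfies $C$.
- Otherwise $u$ was accepted in the same phase as $t$. By $(**)$, $w''$ agrees with $w$ on both variables, or with $w'$ on both. Each of these seeds satisfies $C$.

This proves the claim. Every $w'$ in the event is the complement of $w$ on $D$. So the map $w'\mapsto w''$ is injective, and $\pi_x(w')=r(w,\sigma)\,\pi_x(w'')$. Summing over the event gives the bound. ∎

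## 5 Small Weight $\implies$ Resampling

Fix an output $x$ of the clause sampler, and let $\Omega=S^{-1}(x)$. Define a weighted graph $G_x$. Its vertices are the seeds $w\in\Omega$, together with the triples $(w,v,\sigma)$ for which $w\in\Omega$, $v\in[n]$ and $\sigma\in\mathcal T_v(w)$. It has three kinds of edges.

- **Loops.** Each seed $w$ has a loop of weight $n\,\pi_x(w)$.
- **Tree edges.** Each triple $(w,v,\sigma)$ is joined to its parent by an edge of weight $\pi_x(w)\,r(w,\sigma)$. When $\sigma$ is the root, the parent is the seed $w$.
- **Bridges.** Let $\sigma$ be final, with accepted set $D\ne\emptyset$. If $(w,v,\sigma)$ and $(w\oplus D,v,\sigma)$ are both vertices, they are joined by an edge of weight $\pi_x(w)\,r(w,\sigma)$.

A bridge has the same weight from either end, because
$$\pi(w)\,r(w,\sigma)=\prod_{u\notin D}\pi_u(w_u)\prod_{u\in D}\frac{\pi_u(0)\pi_u(1)}{\pi_u(\beta_u)} .$$

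Each seed has $d(w)=2n\,\pi_x(w)$, so $d(\Omega)=2n$. The induced chain $K$ on $\Omega$ therefore has stationary law $\pi_x$, and $K(w,w)\ge1/2$.

**Lemma 10 (The Induced Chain Always Mixes).** *The graph $G_x$ is connected, and every $g:\Omega\to\mathbb R$ satisfies*
$$\mathrm{Var}_{\pi_x}(g)\le10n^3\,\langle g,g-Kg\rangle_{\pi_x}.$$

*Proof.* Draw $w,w'$ independently from $\pi_x$. Let $U$ be a union of components of $\Delta$, chosen as a function of $\Delta$ alone. Each clause meets at most one component. So on the variables of any one clause, $w\oplus U$ agrees with $w$ or with $w'$. Hence $w\oplus U\in\Omega$, and likewise $w'\oplus U\in\Omega$.

The *exchange* $(w,w')\mapsto(w\oplus U,w'\oplus U)$ is an involution that preserves $\Delta$ and $\pi(w)\pi(w')$. It therefore preserves the law of the pair.

Put $U_j=D_1\cup\dots\cup D_j$, so that $w'=w\oplus U_n$. Passing from $w\oplus U_{j-1}$ to $w\oplus U_j$ either does nothing or flips $D_j$. Apply Cauchy–Schwarz to these $n$ steps, and then apply the exchange along $U_{j-1}$ to the $j$th term. This gives
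$$2\,\mathrm{Var}_{\pi_x}(g)=\mathbb E\,(g(w)-g(w'))^2\le n\sum_{v}\mathbb E\,(g(w)-g(w\oplus D_v))^2. \tag{1}$$

Suppose $v\in\Delta$. The pairs $(w,w')$ and $(w\oplus D_v,w'\oplus D_v)$ have the same $\Delta$-run from $v$. By Lemma 9(1), its checkpoints lie in both $\mathcal T_v(w)$ and $\mathcal T_v(w\oplus D_v)$. So $G_x$ contains a path that starts at $w$, follows the run down the first tree, crosses a bridge, and climbs the second tree to $w\oplus D_v$. This path has at most $2n+3$ edges. Such paths join any two seeds, so $G_x$ is connected.

By Lemma 9(2), a fixed tree edge $e$ lies on the descent with probability at most $c(e)$. The exchange along $D_v$ gives the same bound for the ascent. Lemma 9(2) also shows that a fixed bridge $e$ is crossed in each direction with probability at most $c(e)$. Paths for different $v$ use different edges.

Extend $g$ as in (W2), and apply Cauchy–Schwarz along each path:
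$$\sum_v\mathbb E\,(g(w)-g(w\oplus D_v))^2\le 2(2n+3)\sum_{e=ab}c(e)(g(a)-g(b))^2=4n(2n+3)\,\langle g,g-Kg\rangle_{\pi_x}.$$
Combine this with (1), and use $2n^2(2n+3)\le10n^3$. ∎

**Lemma 11 (The Induced Chain Is Cheap on Average).** *For $w\sim\pi$ and $x=S(w)$, one step of $K$ from $w$ can be simulated exactly in expected time $\mathrm{poly}(N)$.*

*Proof.* Let
$$R(x)=\mathbb E_{w\sim\pi_x}\sum_v\sum_{\sigma\in\mathcal T_v(w)}r(w,\sigma).$$
Loops contribute $n$ to the total degree of $G_x$, tree edges contribute $2R(x)$, and bridges contribute at most $R(x)$. Lemma 8 gives $\mathbb E_{x\sim\mu}R(x)\le n(2n+1)$. By (W1), the expected number of walk steps is at most
$$\frac{n+3n(2n+1)}{2n}=3n+2 .$$

It remains to implement one step of the walk. This is immediate at a seed. At a triple $(w,v,\sigma)$, divide all incident weights by $\pi_x(w)r(w,\sigma)$. The parent edge now has weight $1$. So do the bridge, the forced child and the rejecting child, whenever they exist. To test for a bridge, evaluate $S(w\oplus D)$ and check phase by phase whether $\sigma\in\mathcal T_v(w\oplus D)$.

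By Lemma 7, the remaining children correspond bijectively to the rooted subtrees $A$ of $B$, with weights $\prod_{u\in A}\rho_u$. Their total weight is $z_{u_0}$, where
$$z_t=\rho_t\prod_{u\text{ a child of }t\text{ in }B}(1+z_u).$$
To sample $A$ in proportion to its weight, start from $u_0$ and include each child $u$ of an included vertex independently with probability $z_u/(1+z_u)$. All these numbers are rationals of $\mathrm{poly}(N)$ bits. So from any vertex, a step can be sampled exactly with fair coins in expected polynomial time. ∎

**Lemma 12 (Exact Resampling).** *Clause samplers have a resampler of polynomial cost.*

*Proof.* Let $\gamma=2^{-\ell}$ and $T=10n^3(N+\ell)$, with $\ell$ chosen below. By Lemma 10 and (W3), $K^T(w,z)\le(1+\gamma)\pi_x(z)$ for all $w,z\in\Omega$. Hence
$$\eta_w=\frac{\pi_x-(1-\gamma)K^T(w,\cdot)}{\gamma}$$
is a probability distribution.

On input $w$, put $x=S(w)$. With probability $1-\gamma$, run $T$ steps of $K$ from $w$. With probability $\gamma$, compute $\eta_w$ explicitly and sample from it. The output has law exactly $\pi_x$.

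When $w\sim\pi$, stationarity shows that every seed visited by $K$ also has law $\pi$. By Lemma 11, the first branch takes expected time $T\cdot\mathrm{poly}(N)$.

The graph $G_x$ has $2^{O(n)}$ vertices. Exact linear algebra computes $K$, $K^T$ and $\eta_w$, so the second branch takes expected time $2^{c_0n}\mathrm{poly}(N,T)$ for an absolute integer constant $c_0$. Taking $\ell=c_0n$ makes the total cost polynomial. ∎

Lemmas 12, 5 and 4, applied in that order, prove Theorem 1.

## 6 $\mathsf{AC}^0[p]$ Is Query-Learnable Over 2-Local Distributions

We combine our inverter with the reduction of Binnendyk et al., repeating its short argument for completeness. The uniform-distribution learner is the following.

**Theorem 13 (Carmosino, Impagliazzo, Kabanets and Kolokolova, 2016).** *Fix a prime $p$. With membership queries, $\mathsf{AC}^0[p]$ can be learned over the uniform distribution, to any inverse-polynomial error and failure probability, in randomized quasipolynomial time.*

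*Proof of Theorem 2.* Let $\ell=N+\lceil\log_2(3N/\varepsilon)\rceil$, and round each $\pi_u(1)$ down to a multiple of $2^{-\ell}$. The biases stay in $(0,1)$, and $\mu$ moves by at most $\varepsilon/3$ in statistical distance. We work with the rounded sampler.

Its seed is $Q(y)$, where $y$ is uniform and $Q$ compares each $\ell$-bit block of $y$ with a constant. These comparisons have polynomial-size DNFs. So $g=f\circ S\circ Q$ lies in $\mathsf{AC}^0[p]$, and one query to $f$ answers a query to $g$. Theorem 13 gives, with probability $1-\delta$, a circuit $C$ with $\Pr_y[C(y)\ne g(y)]\le\varepsilon/3$.

To invert $S\circ Q$, apply Theorem 1 and then choose each block of $y$ uniformly from the interval prescribed by its seed bit. This inverter is exact and takes expected polynomial time. Stop it early to obtain a polynomial-time inverter $I$ with error $\varepsilon/3$, and output $h=C\circ I$.

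The event "$C(y)\ne f(x)$" has probability at most $\varepsilon/3$ when $y$ is uniform and $x=S(Q(y))$. So it has probability at most $2\varepsilon/3$ when $y$ is replaced by $I(x)$. Undoing the rounding adds at most $\varepsilon/3$. ∎

### 6.1 Entropy and Statistical Distance

*Proof of Theorem 3.* Let $\alpha\le1/2$ be an accuracy parameter. We first estimate $\mu(x)$ for $x$ in the range.

For each $t<m$, call the exact inverter for $S_t$ on $x_{\le t}$ until $M$ of the returned seeds satisfy $S(w)_{t+1}=x_{t+1}$. Let $L_t$ be the number of calls, and return $\prod_t(M/L_t)$. Take $M=O((m/\alpha)^2\log(2m/\alpha))$. By Chernoff bounds, each factor has relative error at most $\alpha/(2m)$ as an estimate of $\mu(x_{t+1}\mid x_{\le t})$, except with probability $\alpha/m$.

The averaging argument of Lemma 4 bounds the expected time on $x\sim\mu$ by $\mathrm{poly}(N/\alpha)$. Return $0$ if the time exceeds $1/\alpha$ times this bound. Also return $0$ if $x$ is outside the range, which 2-SAT detects. The resulting estimate $\hat\mu(x)$ has two properties:

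- For every $x$, the probability that $\hat\mu(x)$ is neither $0$ nor in $(1\pm\alpha)\mu(x)$ is at most $\alpha$.
- $\sum_x\mu(x)\Pr[\hat\mu(x)=0]\le\alpha$.

The entropy is the mean of $\log_2(1/\mu(x))$, which lies in $[0,N]$. Substituting $\hat\mu$ and clipping to this interval changes the mean by $O(\alpha N)$.

For two samplers, one minus the statistical distance equals $\mathbb E_{x\sim\mu_0}\min\{1,\mu_1(x)/\mu_0(x)\}$. Substitute $\hat\mu_0$ and $\hat\mu_1$, and use the value $0$ if either estimate is $0$. The event $\hat\mu_1(x)=0$ changes the mean by at most
$$\sum_x\min\{\mu_0(x),\mu_1(x)\}\Pr[\hat\mu_1(x)=0]\le\alpha .$$
All other errors contribute $O(\alpha)$.

Choose $\alpha$ to be a small constant times $\varepsilon/N$, where $N$ bounds both sizes. Estimate each mean from $\mathrm{poly}(N/\varepsilon)$ samples. ∎

## 7 Slightly Stronger Samplers Are Hard to Invert

The first construction below is the standard local encoding of a parity, as used by Applebaum, Ishai and Kushilevitz. We only regroup its seed bits.

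**Proposition 14 (Three Bits, or Four Letters).** *Suppose a polynomial-time algorithm inverts, with error $1/3$, either all 3-local samplers on fair bits or all samplers whose outputs each read two independent uniform symbols from a four-letter alphabet. Then the secret of LPN with noise rate $1/4$ can be recovered in polynomial time, with probability $2/3-o(1)$.*

*Proof.* Take a secret $s\in\{0,1\}^k$ and $O(k)$ random noisy equations, enough to determine $s$ with probability $1-o(1)$. For an equation on $s_{j_1},\dots,s_{j_h}$, introduce pairs of fair bits $(a_1,b_1),\dots,(a_h,b_h)$ and $(e,e')$. Put $b_0=0$ and $a_{h+1}=e\wedge e'$. Output
$$b_{i-1}\oplus a_i\quad(1\le i\le h+1),\qquad a_i\oplus b_i\oplus s_{j_i}\quad(1\le i\le h).$$

Each output reads at most three bits. It reads at most two symbols if we treat each pair as a symbol and pad each $s_j$ to a symbol.

Given $s,e,e'$, these outputs are uniform subject to having parity $s_{j_1}\oplus\dots\oplus s_{j_h}\oplus(e\wedge e')$. So from the LPN instance we can generate an output $x$ with the correct joint law with $s$.

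With probability $1-o(1)$, the secret equals a fixed function of $x$ and the coefficient vectors. Equality with this function is a statistical test on pairs of a seed and an output. So the inverter's seed passes the test, and contains $s$, with probability $2/3-o(1)$. ∎

Now let each output be a decision tree of depth two. Finding some preimage is still an instance of 2-SAT, because each leaf with the wrong label is excluded by a clause of width at most two.

**Proposition 15 (Two Adaptive Probes).** *Suppose a polynomial-time algorithm inverts, with error $1/3$, all samplers whose outputs are depth-two decision trees. Then a clique planted in $G(k,1/2)$, on a binomial random set of expected size $\lceil k^{1/3}\rceil$, can be found in polynomial time with probability $2/3-o(1)$.*

*Proof.* Let $c_1,\dots,c_k$ be seed bits of bias $\lceil k^{1/3}\rceil/k$. For each pair $i<j$, take fresh fair bits $y,z,z'$ and produce two outputs. The first is $y$ if $c_i=1$, and $z$ otherwise. The second is $y$ if $c_j=1$, and $z'$ otherwise.

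If $c_i=c_j=1$, these are two copies of one fair bit. Otherwise they are independent fair bits. So, given a graph with a clique planted on $\{i:c_i=1\}$, we can generate the sampler's output: choose the first bit of each pair at random, and make the second equal to it exactly when $ij$ is an edge.

With probability $1-o(1)$, the planted set is the unique maximum clique, and hence a function of the output. As in Proposition 14, the inverter recovers it. ∎

## 8 Conclusions & Future Directions

Assuming LPN is hard, two is exactly the largest locality at which every sampler on independent bits has a distributional inverter. Two neighboring cases remain open. One is 2-local samplers over three letters, which lie between Theorem 1 and Proposition 14. The other is depth-two decision trees on *fair* bits, since Proposition 15 needs strongly biased seeds.

Our inverter is a single algorithm, but it must be given the sampler. Can an adequate 2-local sampler be recovered efficiently from examples? If so, the learner of Theorem 2 would work without a description of the distribution.
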